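# The Computational Price of Valid Resolution under Nuisance Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Resolution-Aware Experimental Design (RAED) values an experiment by the smallest expected set of structural explanations that can be reported while false exclusion stays below $\alpha$ on the worst $\delta$-fraction of nuisance states. This optimum ranges over all measurable rules. The existing implementation certifies a restricted learned rule without bounding its distance from the optimum. We determine the cost of reaching the optimum from prior, simulator and posterior draws. For a fixed number of families, fixed $\alpha<1/2$ and every $\delta\le1/2$, the worst-case number of draws needed for a valid rule within $\varepsilon$ of the optimum is $\delta^{-\Theta(1/\varepsilon)}$. The upper bound holds in every model, with no dependence on dimension, smoothness or identifiability. It extends to sequential designs of any fixed horizon, with the experiments and the final rule optimized jointly. The lower bound is unconditional and already applies to choosing between two experiments. We also show that approximating the frontier to inverse-polynomial accuracy is PSPACE-complete at every fixed $\delta<1$, even when exact Bayesian inference is easy.

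## 1 Introduction

A design criterion is useful only if its optimum can be approached from the available description of the model. For Bayesian criteria with bounded losses, the route is well understood. One simulates an observation, samples the posterior, and takes the best action. The number of draws depends on the requested accuracy and not on the size of the model.

Fotias [1] proposed a criterion of a different kind. The target is a structural family $k\in\{1,\ldots,K\}$, and the data also depend on a persistent nuisance state $\theta$. The experiment ends with a nonempty candidate set $\Gamma$. RAED minimizes $\mathbb E|\Gamma|$ subject to a bound $\alpha$ on the false-exclusion probability, averaged over the worst $\delta$-fraction of nuisance states in each family. Cross-nuisance aliasing can make this criterion disagree sharply with information gain.

Two questions are left open in [1]. The unrestricted optimum is treated as unavailable in simulator-based problems, so experiments are ranked through a restricted family of scores. The theory also covers only one experiment, and sequential designs that break aliases are proposed as future work.

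Both questions meet the same obstacle. The best decision at an observation depends on which nuisance states are hardest. That depends on the decisions at the other observations those states can produce, which depend on further nuisance states. In a high-dimensional model, none of these functions can be tabulated.

We show that this recursion can be resolved at a cost independent of the model, and we find that cost up to a constant in the exponent (Table 1).

| Validity | Model calls for accuracy $\varepsilon$ | Explicit models with easy Bayesian inference |
|---|---|---|
| Average, $\delta=1$ | $\mathrm{poly}(1/\varepsilon)$ | Randomized polynomial time |
| Tail, $0<\delta\le1/2$ | $\delta^{-\Theta(1/\varepsilon)}$ | PSPACE-complete at inverse-polynomial accuracy |
| Pointwise, $\delta=0$ | No model-independent bound | PSPACE-complete at constant accuracy |

**Table 1. Cost of the one-step oracle frontier** for fixed $K$ and $\alpha<1/2$.

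There are three contributions.

1. **A dimension-free method for one-step and sequential RAED.** With high probability it returns a design and rule that meet the declared $(\alpha,\delta)$ without slack and are within $\varepsilon$ of the best measurable policy (Theorem 4.1).

2. **A matching lower bound.** Long chains of aliases force every algorithm to make $\delta^{-\Omega(1/\varepsilon)}$ calls, whether it constructs a rule, estimates the frontier or selects an experiment (Theorem 5.1).

3. **The limits of polynomial computation.** Knowing the model explicitly does not remove the difficulty unless PSPACE is tractable (Theorem 5.2). Sufficient physical replication does remove it (Proposition 4.4).

Section 2 discusses earlier work and Section 3 defines the problem. Sections 4 and 5 state the upper and lower bounds. Complete proofs are in the appendices.

## 2 Related Work

**Set-valued decisions and least-favourable distributions.** At $\delta=1$, fixed-experiment RAED is essentially least-ambiguous classification [2]. For $\delta<1$, [1] characterizes the optimum through a least-favourable nuisance reweighting, without an algorithm for finding it. Elliott, Müller and Watson [3] compute least-favourable distributions numerically. Aradillas Fernández et al. [4] prove guarantees for stochastic mirror descent over a finite list of null densities. Our method uses neither a nuisance grid nor density evaluations.

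**Planning under model uncertainty.** Sparse sampling plans at a cost independent of the state space [5]. It extends to iterated conditional value-at-risk (CVaR), which has a Bellman recursion [6]. A tail constraint on the state-specific performance of a whole policy couples different branches of the decision tree. Sharma et al. [7] treat objectives of this type by tree search against an adversarial reweighting of the models. We know of no earlier model-independent sample bound for this constrained problem.

**Local computation.** The closest quantitative results concern maximum matching in graphs of degree at most $\Delta$. Yoshida, Yamamoto and Ito [8] estimate its size with $\Delta^{O(1/\varepsilon^2)}$ queries. Behnezhad, Roghani and Rubinstein [9] prove a $\Delta^{\Omega(1/\varepsilon)}$ lower bound, which Cohen and Roghani [10] match for bipartite graphs. A statistical model has no degree bound, since each observation may be compatible with a continuum of states and conversely. Our upper bound depends on the tail level instead and covers adaptive policies. Our lower bound borrows from [9] the reduction to a tree with hidden labels and the use of nodes that erase those labels.

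**Proximal methods and nested simulation.** We adapt Sherman's coupled regularizer [11], used inside a proximal method [12, 13], and extend it to policies by dilation [14]. The iterates are evaluated by multilevel Monte Carlo [15], which has previously been applied to repeatedly nested expectations [16] and to fixed-point equations [17]. Sampling a reweighted law by rejection is familiar from boosting by filtering [18]. The new step is to evaluate each implicit update, under a posterior reweighted by all earlier updates, at only a constant multiple of the previous cost.

**Interactive proofs.** Theorem 5.2 uses the arithmetization behind $\mathrm{IP}=\mathrm{PSPACE}$ [19, 20]. Encoding a protocol as an overlap between sets of output distributions is analogous to the quantum Close Images problem [21].

## 3 Sequential Resolution-Aware Design

### 3.1 Policies, validity, and resolution

We use the ingredients of [1]. Family $k$ has nuisance space $\Theta_k$, validity measure $\mu_k$, efficiency measure $\nu_k$ and weight $\pi_k$. An experiment $e$ in a finite library $\mathcal E$ has observation law $P^e_{k,\theta}$. All spaces are standard Borel.

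Fix a horizon $H\ge1$. A history is $x=(e_1,y_1,\ldots,e_h,y_h)$ with $0\le h\le H$. The state $(k,\theta)$ persists, and each experiment uses fresh noise. A *policy* $p$ assigns a probability vector $p(x)$ to each history. The vector is over $\mathcal E$ when $h<H$ and over the nonempty subsets of $\{1,\ldots,K\}$ when $h=H$. A finite mixture of policies is equivalent to a policy, obtained by conditioning the mixture on its past actions.

Let $L_k(\theta;p)$ be the probability that $k\notin\Gamma$ under $(k,\theta)$. Let $J(p)=\mathbb E|\Gamma|$ when $k\sim\pi$ and $\theta\sim\nu_k$. For $0<\delta\le1$, the tail risk of a loss $L\in[0,1]$ has the standard representations [22]

$$
\rho_{\delta,\mu}(L)=\min_{\eta\in[0,1]}\Big\{\eta+\frac1\delta\int(L-\eta)_+\,d\mu\Big\}
=\max_{\substack{0\le w\le1/\delta\\ \int w\,d\mu=1}}\int wL\,d\mu. \tag{1}
$$

At $\delta=0$ it is $\sup_\theta L(\theta)$. A policy is *valid* if $\rho_{\delta,\mu_k}(L_k)\le\alpha$ for every $k$. The oracle value is

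$$
V^\star(\alpha,\delta)=\inf\{J(p):p\text{ is valid}\}.
$$

For $H=1$ and $\mathcal E=\{e\}$, this is the value $V_e^\star$ of [1].

### 3.2 Access to the model

It is convenient to tag each state by its role. Let $\sigma_0$ be the law of $(k,\theta)$ under $(\pi,\nu)$, and let $\sigma_k=\mu_k$ for $k\ge1$. Place these measures on disjoint copies $\Omega_0,\ldots,\Omega_K$ of their spaces. Write $\Omega=\bigcup_j\Omega_j$ and $\sigma=\sum_j\sigma_j$.

A *call* is an independent draw from one of the following:

- a prior $\sigma_j$;
- the simulator $P^e_\omega$, for a chosen $\omega\in\Omega$ and $e\in\mathcal E$;
- the posterior $\Pi(\cdot\mid x)$ under the prior $\sigma/(K+1)$, for a chosen history $x$.

We fix a version of $\Pi$. It does not depend on the policy that produced $x$. When $\mu_k=\nu_k$ and $\pi$ is uniform, it is the ordinary posterior, with tag $0$ assigned by an independent coin.

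Some access beyond forward simulation is necessary for a model-independent bound. Without it, even deciding whether two uniform laws on unknown $N$-point sets are equal or disjoint takes $\Omega(\sqrt N)$ draws.

Define the terminal loss $c(\omega,S)=|S|/K$ on $\Omega_0$ and $c(\omega,S)=\mathbf 1\{k\notin S\}$ on $\Omega_k$. Put

$$
\ell(\omega;p)=\mathbb E^p_\omega c(\omega,\Gamma),\qquad R_0(p)=J(p)/K,\qquad R_k(p)=\rho_{\delta,\sigma_k}(\ell(\cdot;p)).
$$

Throughout, $C$ denotes constants that depend only on $K$, $|\mathcal E|$ and $H$.

## 4 Attaining the Oracle Frontier

### 4.1 A dimension-free guarantee

**Theorem 4.1 (Oracle resolution from posterior draws).** There is an algorithm with the following property for every model, all $\alpha,\varepsilon,\zeta\in(0,1)$ and all $\delta\in(0,1]$. It makes at most

$$
(2/\delta)^{C/(\alpha\varepsilon)}\log(2/\zeta)
$$

calls and returns a policy $\widehat p$ and a number $\widehat V$. With probability at least $1-\zeta$:

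1. $\widehat p$ is valid at $(\alpha,\delta)$;
2. $J(\widehat p)\le V^\star(\alpha,\delta)+\varepsilon$;
3. $|\widehat V-V^\star(\alpha,\delta)|\le\varepsilon$.

Running $\widehat p$ on real data takes at most $(2/\delta)^{C/(\alpha\varepsilon)}$ further calls. Conclusion 1 holds even if the posterior sampler is replaced by an arbitrary Markov kernel.

For the one-step selection problem of [1], apply the theorem to each experiment with failure probability $\zeta/|\mathcal E|$ and select the smallest $\widehat V$. The resulting rule has $J\le\min_eV_e^\star+3\varepsilon$, and the constant $C$ depends only on $K$.

### 4.2 A joint update of nuisance weights and policy

Fix a positive probability vector $\lambda=(\lambda_0,\ldots,\lambda_K)$ and thresholds $\eta_1,\ldots,\eta_K\in[0,1]$, with $\eta_0=0$. Regard $\lambda$ and $\eta$ as functions on $\Omega$ through the tag. Let $U=\lambda_0$ on $\Omega_0$ and $U=\lambda_k/\delta$ on $\Omega_k$.

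Write $X_0,\ldots,X_H$ for the successive random histories and $|\cdot|$ for the Euclidean norm. Define

$$
\psi(\omega;p)=\tfrac12\mathbb E^p_\omega\sum_{h=0}^H|p(X_h)|^2,\qquad
d(\omega;q,p)=\tfrac12\mathbb E^q_\omega\sum_{h=0}^H|q(X_h)-p(X_h)|^2 .
$$

We usually omit the argument $\omega$. For a weight function $u>0$, write

$$
\mathbb E^u[f\mid x]=\frac{\int uf\,d\Pi(\cdot\mid x)}{\int u\,d\Pi(\cdot\mid x)} .
$$

Start from $u_0=\lambda$ and the uniform policy $p_0$. One step maps $(u,p)$ to $(u',p')$, where $u'=u\,\mathrm e^s$ and $s:\Omega\to[-1,1]$.

Given $s$, the policy $p'$ is defined by backward induction. Put $m(x)=\mathbb E^u[\mathrm e^s\mid x]$. At terminal and nonterminal histories, respectively, let

$$
Q(x,S)=\mathbb E^u[\mathrm e^sc(\omega,S)\mid x],\qquad
Q(x,e)=\mathbb E^u\Big[\int W(x,e,y)\,P^e_\omega(dy)\,\Big|\,x\Big]. \tag{2}
$$

Here $W(x)$ is the minimum, and $p'(x)$ the minimizer, over probability vectors $a$ of

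$$
F_x(a)=\langle Q(x,\cdot),a\rangle+\tfrac12(m(x)-1)|a|^2+\tfrac12|a-p(x)|^2. \tag{3}
$$

Thus $p'(x)$ is the Euclidean projection of $(p(x)-Q(x,\cdot))/m(x)$ onto the simplex. Finally, $s$ must solve

$$
s=\min\{\log(U/u),\ \beta b\},\qquad b=\ell(p')-\eta-\psi(p')+\psi(p). \tag{4}
$$

The update raises the weight of states whose loss exceeds the threshold. The correction through $\psi$ permits a step size $\beta$ that does not shrink with the accuracy or the tail level.

**Lemma 4.2 (Convergence).** There is $\beta_0>0$, depending only on $K,|\mathcal E|,H$, such that every step is well defined for $0<\beta\le\beta_0$. The uniform mixture $\bar p$ of $p_1,\ldots,p_T$ satisfies, for every policy $q$,

$$
\sum_{j=0}^K\lambda_jR_j(\bar p)\le\lambda_0R_0(q)+\sum_{k=1}^K\lambda_k\Big\{\eta_k+\frac1\delta\int(\ell(q)-\eta_k)_+\,d\sigma_k\Big\}+\frac{\log(\mathrm e/\delta)}{\beta T}.
$$

The proof is in Appendix A.

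### 4.3 Evaluating an iterate at one history

The functions $u_t$ and $p_t$ are never stored. They are evaluated recursively where they are needed.

**Lemma 4.3 (Constant cost factor per step).** There are $\beta\in(0,\beta_0]$ and $A<\infty$, depending only on $K,|\mathcal E|,H$, with the following property. For every $t\ge1$, history $x$ and $\tau\in(0,1]$, the vector $p_t(x)$ can be estimated with root-mean-square error at most $\tau$ using at most $A^t\tau^{-3}/\min_j\lambda_j$ calls in expectation.

The proof, in Appendix B, removes three sources of growth. Rejection is performed one update at a time, so most proposals are discarded before the expensive recent updates are evaluated. Multilevel averaging prevents the accuracy cost from compounding across levels. The contraction in (4) allows an accurate value of $s$ to be built from less accurate values of $s$.

**Proof sketch of Theorem 4.1.** Run the iteration for $T=O(\log(\mathrm e/\delta)/(\alpha\varepsilon))$ steps at each point of a grid of $(\lambda,\eta)$. By Lemma 4.2 and the minimax theorem, some mixture of the resulting policies nearly matches any given policy in all $K+1$ risks. Lemma 4.3 makes these policies executable. Their risks are estimated by forward simulation, and a finite linear program selects a valid mixture. Appendix C gives the complete proof.

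### 4.4 Two polynomial regimes

**Proposition 4.4 (Average validity and physical replication).** Consider one experiment $e$, with one-step value $V_e^\star(\alpha,\delta)$. In either case below, $(2/(\alpha\delta\varepsilon))^C\log(2/\zeta)$ calls suffice to construct and run a rule that, with probability at least $1-\zeta$, is valid and has $J\le V_e^\star+\varepsilon$.

1. $\delta=1$.
2. The rule may observe $\lceil C(\alpha\varepsilon)^{-2}\log(2/(\alpha\delta\varepsilon))\rceil$ replicates of $e$ at the same state, and posterior calls may condition on all of them.

The proof is in Appendix C.

## 5 The Computational Price of Tail Protection

### 5.1 A matching lower bound

**Theorem 5.1 (Hidden chains of aliases).** Fix $K\ge2$ and $\alpha\in(0,1/2)$, and let $H=1$. There are $c_0,\varepsilon_0>0$ such that the following holds for $0<\delta\le1/2$ and $0<\varepsilon\le\varepsilon_0$. Suppose an algorithm uses at most $n$ calls. Suppose also that, on every finite model with $\mu_k=\nu_k$ and uniform $\pi$, it performs one of these tasks with probability at least $2/3$:

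1. estimate $V_e^\star(\alpha,\delta)$ within $\varepsilon$;
2. select, from two experiments, one whose value is within $\varepsilon$ of the better value;
3. return a valid rule with $J\le V_e^\star+\varepsilon$ that uses at most $n$ calls per run.

Then $n\ge\delta^{-c_0/\varepsilon}$. At $\delta=0$, no finite $n$ suffices.

**Proof sketch.** Two strands of nuisance states alternate between two families. Neighbouring states share observations. In one experiment, a strand closes into a cycle and creates an alias. In the other, the strands cross in the middle and form a single open path, which permits singleton resolution. For strands of length $r$, the values differ by at least a constant times $1/r$.

The remaining nuisance states average the two strands. They do not affect pointwise validity, but they erase the strand label during posterior sampling. Detecting the crossing requires a run of order $r$ steps without erasure. Appendix D gives the complete proof.

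### 5.2 Explicit models

Call a model *explicit* if its priors and simulator are Boolean circuits driven by fair bits, with $\Theta_k=\operatorname{supp}\mu_k$.

**Theorem 5.2 (PSPACE-completeness).** Fix $K\ge2$ and a rational $\alpha\in(0,1-1/K)$. For explicit models with one experiment and $H=1$, the following problems are PSPACE-complete.

1. For any fixed rational $\delta\in(0,1)$, approximate $V^\star(\alpha,\delta)$ within $1/N$, where $N$ is given in unary.
2. For any fixed $0<\varepsilon<K(1-\alpha)-1$, distinguish $V^\star(\alpha,0)=K(1-\alpha)$ from $V^\star(\alpha,0)\le1+\varepsilon$.

Hardness holds for models whose likelihood, marginal likelihood and maximum likelihood are computable in polynomial time, and whose posterior can be sampled exactly in expected polynomial time.

In the reduction, nuisance states are the moves of a prover. The honest moves mix to the law of a rival family exactly when a quantified Boolean formula is true. The proof is in Appendix E.

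## 6 Discussion

The tail level has a computational role as well as a statistical one. Restricting nuisance reweightings to density at most $1/\delta$ bounds their relative entropy by $\log(1/\delta)$. This bounds the depth to which aliases must be followed, however large the model is. At the pointwise endpoint that bound disappears.

The lower bound differs from the rare-tail obstruction in [1], which concerns states too rare to appear in a calibration sample. Theorem 5.1 is exponential in $1/\varepsilon$ even at $\delta=1/2$, where every relevant class of states is easy to sample. The difficulty lies in how those states are linked through shared observations.

The results have limits. Theorem 4.1 counts a posterior draw as one call, and its constants are far too large for direct use on reservoir simulators. The exponent is sharp in $(\delta,\varepsilon)$, but we do not claim sharpness in $\alpha$, $K$ or $H$. The hard instances are discrete, and it remains open whether additive Gaussian noise admits a faster method.

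## 7 Conclusion

The unrestricted RAED optimum, including its fixed-horizon sequential extension, can be approached in every model from prior, simulator and posterior draws. For one-step design, the worst-case cost is $\delta^{-\Theta(1/\varepsilon)}$. Tail validity therefore admits a dimension-free approximation scheme, but no general scheme can be polynomial in $1/\varepsilon$.

## Appendix A. Proof of Convergence

We prove Lemma 4.2.

**Existence of a step.** For $|s|\le1$ we have $m(x)\in[1/\mathrm e,\mathrm e]$. Backward induction in (2)–(3) shows that $Q$, $W$ and $p'$ are bounded by $C$ and are $C$-Lipschitz functions of $s$ in the supremum norm. The functions $\ell$ and $\psi$ are $C$-Lipschitz in the policy.

Since $\log(U/u)\ge0$, the right side of (4) is bounded by $C\beta$. It is also $C\beta$-Lipschitz in $s$. For small $\beta$, Banach's theorem gives a unique measurable solution with $|s|\le1$. It satisfies $0<u'\le U$.

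**The policy inequality.** Put

$$
\Phi(q)=\int\big[u'\ell(q)+(u'-u)\psi(q)+u\,d(q,p)\big]\,d\sigma .
$$

Let $\mathbb E_u^q$ denote integration over $\omega\sim u\,d\sigma$ and a run of $q$. Under this measure, conditional expectation given $X_h=x$ is $\mathbb E^u[\cdot\mid x]$, because action probabilities do not depend on $\omega$.

By (2), $\mathbb E^q_u\langle Q(X_h,\cdot),q(X_h)\rangle$ equals $\mathbb E^q_uW(X_{h+1})$ for $h<H$. It equals $\int u'\ell(q)\,d\sigma$ for $h=H$. Telescoping gives

$$
\Phi(q)=\mathbb E^q_u\Big[W(X_0)+\sum_{h=0}^H\big\{F_{X_h}(q(X_h))-W(X_h)\big\}\Big].
$$

The term $W(X_0)$ does not depend on $q$. The function $F_x$ is $m(x)$-strongly convex and is minimized at $p'(x)$. Hence

$$
\Phi(q)-\Phi(p')\ge\mathbb E_u^q\sum_h\tfrac12m(X_h)|q(X_h)-p'(X_h)|^2=\int u'd(q,p')\,d\sigma .
$$

With $f(q)=\ell(q)-\eta$, this rearranges to

$$
\int u'\{f(p')-f(q)\}\,d\sigma\le\int\Big[(u'-u)\{\psi(q)-\psi(p')\}+u\,d(q,p)-u'd(q,p')-u\,d(p',p)\Big]d\sigma. \tag{5}
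$$

**The weight inequality.** Let $\mathrm{kl}(v,u)=v\log(v/u)-v+u$, and take any function $0\le v\le U$. In (4), $s\le\beta b$, with equality unless $u'=U$. Thus $(v-u')(\beta b-s)\le0$. Also

$$
(v-u')s=\mathrm{kl}(v,u)-\mathrm{kl}(v,u')-\mathrm{kl}(u',u).
$$

Therefore

$$
(v-u')f(p')\le(v-u')\{\psi(p')-\psi(p)\}+\beta^{-1}\{\mathrm{kl}(v,u)-\mathrm{kl}(v,u')-\mathrm{kl}(u',u)\}. \tag{6}
$$

**A nonnegative potential.** Define

$$
D(v,q\,\|\,u,p)=\int\Big[\beta^{-1}\mathrm{kl}(v,u)+(v-u)\{\psi(q)-\psi(p)\}+u\,d(q,p)\Big]d\sigma .
$$

Adding (5) to the integral of (6) and expanding the products gives

$$
\int\{vf(p')-u'f(q)\}\,d\sigma\le D(v,q\|u,p)-D(v,q\|u',p')-D(u',p'\|u,p). \tag{7}
$$

We claim that $D\ge0$ for small $\beta$. Fix $\omega$ and put $\Delta=\psi(q)-\psi(p)$. Couple runs of $p$ and $q$ maximally until their actions first differ. This gives

$$
|\Delta|\le C\,\mathbb E^q_\omega\sum_h|q(X_h)-p(X_h)|,
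$$

so $\Delta^2\le C\,d(q,p)$. If $\beta|\Delta|\le1$, minimizing over $v$ gives

$$
\beta^{-1}\mathrm{kl}(v,u)+(v-u)\Delta\ge\beta^{-1}u\,(1-\beta\Delta-\mathrm e^{-\beta\Delta})\ge-\beta u\Delta^2 .
$$

The integrand of $D$ is therefore nonnegative when $C\beta\le1$.

**Conclusion.** Let $w_k$ attain the maximum in (1) for $\ell(\bar p)$. Take $v=\lambda_0$ on $\Omega_0$ and $v=\lambda_kw_k$ on $\Omega_k$. Both $v$ and $u_0$ have integral one. Hence, for small $\beta$,

$$
D(v,q\|u_0,p_0)\le\beta^{-1}\log(1/\delta)+C\le\beta^{-1}\log(\mathrm e/\delta).
$$

Average (7) over the $T$ steps and use $u_tf(q)\le Uf(q)_+$. The result is

$$
\sum_j\lambda_jR_j(\bar p)-\sum_k\lambda_k\eta_k=\int vf(\bar p)\,d\sigma\le\int Uf(q)_+\,d\sigma+\frac{\log(\mathrm e/\delta)}{\beta T},
$$

which is the assertion. ∎

## Appendix B. Proof of the Evaluation Bound

We prove Lemma 4.3. Here *error* means root-mean-square error and *cost* means expected number of calls. Both are bounded uniformly over the argument of the function. Every evaluation uses fresh randomness. Estimates of bounded functions are projected onto their known convex ranges. In particular, estimates of $s_r$ lie in $[-1,1]$.

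Write $u_r=u_{r-1}\mathrm e^{s_r}$. Suppose that, for $1\le r<t$ and every integer $i\ge0$, both $s_r$ and $p_r$ have estimators with error at most $2^{-i}$ and cost at most $\kappa_r8^i$. Put

$$
\kappa_0=1/\min_j\lambda_j,\qquad \Lambda=\Lambda_t=\sum_{r=0}^{t-1}60^{t-r}\kappa_r,\qquad u=u_{t-1}.
$$

We show that one may take $\kappa_t=C\Lambda_t$. Then $\Lambda_{t+1}=60(\Lambda_t+\kappa_t)\le C\Lambda_t$, which proves the lemma.

Call a bounded function *estimable to level $n$* if, for each $i\le n$, it has an estimator with error at most $C2^{-i}$ and cost at most $C\Lambda8^i$. Lipschitz maps preserve this property, with a change of constant. Steps 1–4 show that the expectations in (2) also preserve it. None of their constants depends on $t$, $n$ or $\beta$.

**Step 1: multilevel averaging.** Suppose $Z$ can be drawn at cost at most $C\Lambda$, and $X=X(Z)$ has $\mathbb EX^2\le C$. Suppose that for $i\le n$ there are estimates $X_i$ with $\mathbb E(X_i-X)^2\le C4^{-i}$ and cost at most $C\Lambda8^i$.

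Set $X_{-1}=0$. For each $i\le n$, average $6^{n-i}$ independent copies of $X_i-X_{i-1}$, evaluating both terms at the same $Z$. The sum of these averages estimates $\mathbb EX$ with bias at most $C2^{-n}$. Its variance and cost are at most

$$
C\sum_{i\le n}4^{-i}6^{i-n}\le C4^{-n}\qquad\text{and}\qquad C\Lambda\sum_{i\le n}6^{n-i}8^i\le C\Lambda8^n .
$$

In particular, integration against $P^e_\omega$ preserves estimability.

**Step 2: the accumulated weight.** Estimate each $s_r(\omega)$, $r<t$, independently with error at most $2^{-(i+t-r)}$. Set

$$
\widehat u_i=u_0\exp\sum_{r<t}\widehat s_r .
$$

The cost is at most $\Lambda8^i$, and $\log\widehat u_i$ estimates $\log u$ with error at most $2^{-i}$.

Since $|\widehat s_r-s_r|\le2$, we have $\|\mathrm e^{\pm(\widehat s_r-s_r)}-1\|_2\le\mathrm e^22^{-(i+t-r)}$. Expanding the product and using independence gives, at every $\omega$,

$$
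\big\|(\widehat u_i/u)^{\pm1}-1\big\|_2\le\prod_{r<t}\big(1+\mathrm e^22^{-(i+t-r)}\big)-1\le C2^{-i}. \tag{8}
$$

**Step 3: staged rejection.** Fix a history $x$. One attempt proceeds as follows.

- Draw $\omega\sim\Pi(\cdot\mid x)$ and keep it with probability $u_0(\omega)$.
- For $r=1,\ldots,t-1$ in order, compute $\widehat s_r(\omega)$ with error at most $2^{-(t-r)}$, and keep $\omega$ with probability $\mathrm e^{\widehat s_r-1}$.

Restart at the first rejection. On success, return $\omega$ together with the value $v=\widehat u_0$ computed during that attempt.

An attempt that reaches stage $r$ succeeds with probability at least $\mathrm e^{-2(t-r)}$. The expected number of visits to that stage is therefore at most $\mathrm e^{2(t-r)}$. Since $8\mathrm e^2<60$, the total cost is at most

$$
\mathrm e^{2(t-1)}\kappa_0+\sum_{r=1}^{t-1}(8\mathrm e^2)^{t-r}\kappa_r\le\Lambda .
$$

Given $\omega$ and all the estimates, the acceptance probability is $v\,\mathrm e^{-(t-1)}$. The output thus has the law of $(\omega,v)$ tilted by $v$. Write $\widetilde{\mathbb E}$ for expectation under that law.

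**Step 4: reweighted posterior expectations.** Let $z=\int\mathbb E[v\mid\omega]\,d\Pi(\cdot\mid x)$, computed before tilting. For bounded $\varphi$,

$$
\widetilde{\mathbb E}\big[(u/v)\varphi\big]=z^{-1}\int u\varphi\,d\Pi(\cdot\mid x),
\qquad\text{so}\qquad
\mathbb E^u[\varphi\mid x]=\frac{\widetilde{\mathbb E}[(u/v)\varphi]}{\widetilde{\mathbb E}[u/v]} .
$$

By (8) and Jensen's inequality, $\mathbb E[v/u\mid\omega]$ and $\mathbb E[u/v\mid\omega]$ lie in $[1/C,C]$. Consequently $\widetilde{\mathbb E}[u/v]\ge1/C$ and $\widetilde{\mathbb E}[(u/v)^2]\le C$.

Suppose $\varphi$ is estimable to level $n$. Use fresh estimates to form $X_i=(\widehat u_i/v)\widehat\varphi_i$. Conditionally on $(\omega,v)$, (8) shows that $X_i$ estimates $(u/v)\varphi$ with error at most $C2^{-i}u/v$. Step 1 therefore applies to both numerator and denominator. Truncating the estimated denominator below at $1/C$ shows that $\mathbb E^u[\varphi\mid x]$ is estimable to level $n$. The function $\varphi$ may also depend on $x$.

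**Step 5: the implicit equation.** Let $\mathsf P(n)$ state that, for each $i\le n$, the function $s_t$ has an estimator with error at most $2^{-i}$ and cost at most $9\Lambda8^i$.

Assume $\mathsf P(n)$. The recursion (2)–(3) constructs $p_t$ from $s_t$ and $p_{t-1}$ by a bounded number of Lipschitz maps, simulator expectations and reweighted posterior expectations. Backward induction at fixed $\omega$ constructs $\ell(p_t)$, $\psi(p_t)$ and $\psi(p_{t-1})$ in the same way.

Thus $p_t$ and the function $b$ in (4) are estimable to level $n$. Let $C_1$ bound $|b|$ and both estimation constants for $b$. It does not depend on $t$, $n$ or $\beta$.

Choose an integer $n_0\ge1$ with $8^{n_0}\ge C_1$. Then choose $\beta\le\beta_0$ with $\beta C_12^{n_0}\le1/2$. Since $|s_t|\le\beta C_1\le2^{-n_0}$, the zero estimator proves $\mathsf P(n_0)$.

Let $n>n_0$ and assume $\mathsf P(n-1)$. Estimate $\log u$ at level $n+1$ by Step 2, estimate $b$ at level $n-n_0$, and substitute in (4). The error is at most

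$$
2^{-n-1}+\beta C_12^{n_0-n}\le2^{-n},
$$

and the cost is at most

$$
\Lambda8^{n+1}+C_1\Lambda8^{n-n_0}\le9\Lambda8^n .
$$

Hence $\mathsf P(n)$ holds for every $n$, and $p_t$ is estimable to every level. Shifting the level by a constant gives $\kappa_t=C\Lambda_t$. ∎

## Appendix C. Certification and Completion of the Upper Bounds

### C.1 Selecting a valid mixture

**Lemma C.1.** Let $\xi\in(0,1)$, and let $\mathcal H$ be a finite list of policies, each of which can be simulated with at most $N$ calls. Suppose that for every valid policy $q$ and probability vector $\lambda$,

$$
\min_{p\in\mathcal H}\sum_j\lambda_jR_j(p)\le\sum_j\lambda_jR_j(q)+\xi. \tag{9}
$$

Then $C|\mathcal H|N(\delta\xi)^{-4}\log(2|\mathcal H|/\zeta)$ calls yield, with probability at least $1-\zeta$, a valid policy with $J\le V^\star+6K\xi/\alpha$ and an estimate of its $J$ within $K\xi$. Validity does not require (9).

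*Proof.* For each $p$ and $j$, draw $n$ states from $\sigma_j$ and average the loss over $n$ runs at each state. The empirical law of these averages has expected Wasserstein-1 distance at most $n^{-1/2}$ from the law of $\ell(\omega;p)$.

By (1), $R_j$ is $\delta^{-1}$-Lipschitz in that distance. For $n\ge(4/(\delta\xi))^2$, the plug-in estimate is within $\xi$ with probability at least $3/4$. Medians of repetitions give estimates with $|\widehat R_j(p)-R_j(p)|\le\xi$ for all $p,j$, with probability at least $1-\zeta$. Work on this event.

Assign weights $a_p\ge0$ to $\mathcal H$, with total at most one. Give the remaining weight to the policy that retains every family. Choose the weights to minimize

$$
\sum_pa_p\widehat R_0(p)+1-\sum_pa_p
\qquad\text{subject to}\qquad
\sum_pa_p\{\widehat R_k(p)+\xi\}\le\alpha\quad(k\ge1).
$$

Convexity of tail risk makes every feasible mixture valid.

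Fix a valid $q$. By (9) and the finite minimax theorem, some probability vector $a^\star$ satisfies $\sum_pa_p^\star R_j(p)\le R_j(q)+\xi$ for every $j$. The weights $\alpha a^\star/(\alpha+3\xi)$ are feasible. Their objective is at most $R_0(q)+2\xi+3\xi/\alpha$.

The objective of any mixture is within $\xi$ of its true $R_0$. Taking the infimum over $q$ completes the proof. ∎

### C.2 Proof of Theorem 4.1

Let $G$ be a large integer. Use all probability vectors $\lambda$ whose entries are positive multiples of $1/G$, and all $\eta\in\{0,1/G,\ldots,1\}^K$. For each pair, form $\bar p$ with $T=\lceil G\log(\mathrm e/\delta)/\beta\rceil$.

To execute $\bar p$, first draw $t$ uniformly from $\{1,\ldots,T\}$. At each history, estimate $p_t(x)$ with error $1/G$ and draw an action from the estimate. If the computation exceeds $G$ times the cost bound in Lemma 4.3, stop it and choose a uniform action.

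By Markov's inequality, this changes each action distribution by at most $C/G$. It therefore changes $\ell$ uniformly by at most $C/G$, and likewise each $R_j$. A run uses at most $CG^5A^T$ calls.

Every probability vector is within $\ell_1$-distance $C/G$ of the grid. Rounding a minimizing $\eta_k$ in (1) upward increases that expression by at most $1/G$. Lemma 4.2 therefore gives (9) with $\xi=C/G$, for a list of size at most $(G+1)^{2K}$.

Take $G=\lceil C/(\alpha\varepsilon)\rceil$ and apply Lemma C.1. The returned policy is valid, so its $J$ is at least $V^\star$. Its estimated $J$ can therefore serve as $\widehat V$. The call bounds follow from $A^T\le(2/\delta)^{CG}$.

The certification step estimates the risks of the policies as actually executed. Its validity conclusion is thus unaffected by an incorrect posterior kernel. ∎

### C.3 Proof of Proposition 4.4

A rule may be represented by its inclusion probabilities $g(y)\in[0,1]^K$, subject to $\sum_kg_k(y)\ge1$. Every measurable $g$ of this form is realized by a randomized nonempty set [1, Lemma B.1].

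For each grid pair $(\lambda,\eta)$, Jensen's inequality gives

$$
\sum_j\lambda_jR_j(g)\le\overline R(g):=\lambda_0R_0(g)+\sum_k\lambda_k\Big\{\eta_k+\frac1\delta\int\mathbb E_\omega(1-g_k(Y)-\eta_k)_+\,d\sigma_k\Big\}.
$$

The functional $\overline R$ can be minimized separately at each observation, using only the posterior probabilities of the tags. Estimating these from $\lceil G/\delta\rceil^2$ draws gives a rule within $C/G$ of the minimum.

If $\delta=1$ and $\eta=0$, the displayed inequality is an equality. Hence (9) holds with $\xi=C/G$.

For the second case, take any one-replicate rule $g$, and let $\bar g$ be its average over $n\ge G^2\log(G/\delta)$ replicates. Hoeffding's inequality gives, for every $\eta\ge0$,

$$
\mathbb E_\omega(1-\bar g_k-\eta-1/G)_+\le(\ell(\omega;g)-\eta)_++\delta/G .
$$

Raise each minimizing threshold by $1/G$, round upward, and cap it at one. Then $\overline R(\bar g)\le\sum_j\lambda_jR_j(g)+3/G$. Thus (9) holds against every one-replicate rule.

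In both cases, the proof of Lemma C.1 with $G=\lceil C/(\alpha\varepsilon)\rceil$ gives the result. ∎

## Appendix D. Proof of the Call Lower Bound

### D.1 Two experiments

Let $r$ be the largest even integer with $2\alpha/(5Kr)\ge4\varepsilon$. Choose a rational $\varrho\in[\delta,\sqrt\delta]$, and set

$$
\gamma=\frac{2\alpha}{1-1/(2r)} .
$$

For small $\varepsilon_0$ we have $r\ge4$ and $\gamma<1$.

Each of the families $3,\ldots,K$ has one state, which emits its family label. The other states lie on levels $1,\ldots,r$, with $N$ states per level. Odd levels belong to family 1 and even levels to family 2. The nuisance measures are uniform. On each level, a uniformly random partition assigns hidden types $0,1,*$ in proportions $\varrho/2,\varrho/2,1-\varrho$.

Each observation level $1,\ldots,r-1$ has $N$ points, randomly divided into halves with hidden bits $0$ and $1$. To *emit $(i,b)$* means to output a uniform point of level $i$ with bit $b$. At the ends, $(0,1)$ and $(r,1)$ are two special symbols, while $(0,0)$ and $(r,0)$ are the same symbol $\circ$.

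In experiment $\mathsf A$, a state on level $i$ emits its family label with probability $1-\gamma$. Otherwise it emits $(i-1,b)$ or $(i,b)$ with equal probability. Here $b$ is its type, or a fresh fair bit if its type is $*$.

Experiment $\mathsf B$ differs only for states on level $i=r/2$, where $(i,b)$ is replaced by $(i,1-b)$.

### D.2 Their values

In $\mathsf B$, the classes of states of types $0$ and $1$ form one path from $(0,1)$ through $\circ$ to $(r,1)$. It has $2r$ state classes, which alternate between the two families. Number the observation classes along it $0,\ldots,2r$.

At observation class $j$, report the family of the preceding state class with probability $j/(2r)$, and otherwise that of the following class. At a family label, report that family. Each state of type $0$ or $1$ has exclusion probability

$$
\gamma\Big(\frac12-\frac1{4r}\Big)=\alpha .
$$

The same holds for type $*$, whose law is the average of the other two. Hence $V^\star_{\mathsf B}=1$, including at $\delta=0$.

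Now take any valid rule for $\mathsf A$. Let $P_{k,b}$ be the average law of the type-$b$ states of family $k$, conditioned on not emitting the family label. Let $x_b\ge0$ be the mean of $|\Gamma|-1$ under $(P_{1,b}+P_{2,b})/2$.

The overlap $P_{1,b}\wedge P_{2,b}$ has mass $1-b/r$. Integrating

$$
\mathbf 1\{1\notin\Gamma\}+\mathbf 1\{2\notin\Gamma\}\ge1-(|\Gamma|-1)
$$

over this overlap shows that the two exclusion probabilities sum to at least $1-b/r-x_b$.

The weight $w=3/4+\mathbf 1\{\text{type }0\}/(2\varrho)$ has mean one and is at most $1/\delta$. Under it, the conditional law of family $k$ is $\frac58P_{k,0}+\frac38P_{k,1}$. Validity therefore implies

$$
\tfrac58(1-x_0)+\tfrac38(1-1/r-x_1)\le\frac{2\alpha}{\gamma}=1-\frac1{2r}.
$$

Thus $x_0+x_1\ge1/(5r)$. Since $J-1\ge\gamma(x_0+x_1)/K$,

$$
V^\star_{\mathsf A}\ge1+\frac{2\alpha}{5Kr}\ge V^\star_{\mathsf B}+4\varepsilon. \tag{10}
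$$

### D.3 Indistinguishability

Fix the call budget $n$ and let $N\to\infty$. With probability tending to one, no call returns a previously seen state or interior observation point. The name of a new point reveals only its level. The transcript therefore approaches, in total variation, that of the following process on a forest.

Nodes are states and observations, with visible levels. A simulator or posterior call adds a child to the queried node. Prior draws, posterior draws at a family label, and previously unseen names chosen by the algorithm create roots. A posterior call at an end symbol starts from a root with the corresponding bit. For $\circ$, a fair coin chooses the end.

Each state node has an independent flag, which is *open* with probability $\varrho$. A closed state has type $*$. Bits propagate as follows.

- An observation copies the bit of its parent if that parent is open. Otherwise it receives a fresh fair bit.
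- An open state copies the bit of its parent observation.
- A root that is not an end symbol receives a fresh fair bit.

In $\mathsf B$, copying between a state on level $r/2$ and an observation on level $r/2$ flips the bit. Only the bits of end observations are displayed.

This is the correct posterior process. Given an observation bit, the compatible type has weight $\varrho/2$ and type $*$ has weight $(1-\varrho)/2$. The flag is therefore open with probability $\varrho$, whatever the bit.

Generate the process lazily. When a simulator call creates an end observation, follow its ancestors to determine its bit, reading flags as needed. Stop at a closed state, a root, or a node whose bit is already known. Record the bits along this path.

Unread flags remain independent of everything generated so far. A previously read flag stops the search, because its state is either closed or has a known bit. To reach a state on level $r/2$, a single search must therefore pass at least $r/2-1$ previously unread flags, all of them open. This has conditional probability at most $\varrho^{r/2-1}$.

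Until such a search occurs, the transcripts for $\mathsf A$ and $\mathsf B$ coincide. Their total variation distance is thus at most

$$
n\varrho^{r/2-1}+o(1)\le n\delta^{(r-2)/4}+o(1). \tag{11}
$$

### D.4 The three tasks

By (10), an estimate within $\varepsilon$ distinguishes $\mathsf A$ from $\mathsf B$.

For selection, offer the experiments in the order $(\mathsf A,\mathsf B)$ or $(\mathsf B,\mathsf A)$, with independent hidden partitions. Changing one experiment at a time bounds the transcript distance by twice (11). Successful selection distinguishes the two orders.

For rule construction, estimate the returned rule's $J$ within $\varepsilon$, with probability $0.99$, using $O(\varepsilon^{-2})$ runs. This distinguishes the experiments with $O((n+1)\varepsilon^{-2})$ calls.

In every case, $n+1\ge c_1\varepsilon^2\delta^{-(r-2)/4}$ for an absolute constant $c_1>0$. Since $r$ is of order $1/\varepsilon$ and $\delta\le1/2$, this gives $n\ge\delta^{-c_0/\varepsilon}$ for small $\varepsilon_0$.

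Pointwise validity implies tail validity, so (10) also holds at the pointwise endpoint, for arbitrarily small $\varrho$. No finite budget then suffices. ∎

## Appendix E. Proof of PSPACE-Completeness

### E.1 Encoding a formula as an alias

Take a quantified Boolean formula in $n$ variables with a 3-CNF matrix. We may assume that each variable occurs at most three times. To arrange this, introduce innermost existential copies linked by a cycle of implications.

Shen's arithmetization [20] gives polynomials $f_0,\ldots,f_m$ on $\mathbb F_q^n$, with $m$ polynomial in the formula size and individual degrees at most three. The polynomial $f_m$ is the arithmetized matrix and is easy to evaluate. The polynomial $f_0$ is the constant truth value. For each $i$,

$$
f_{i-1}(z)=O_i\big(z,f_i(z^{i,0}),f_i(z^{i,1})\big),
$$

where $z^{i,t}$ replaces a specified coordinate $z_{j_i}$ by $t$. The operation $O_i(z,a,b)$ is $ab$ for a universal quantifier, $1-(1-a)(1-b)$ for an existential quantifier, or $(1-z_{j_i})a+z_{j_i}b$ for a linearization. All variables are linearized before each quantifier is applied. Pad with linearizations so that $m$ is a power of two, and take $q=8m$.

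Observations are *claims* $y=(i,z,v)$. A claim is true if $f_i(z)=v$. Let $U_{i,z}$ be uniform on the $q$ claims with the given $(i,z)$, and let $\mathbf 1_y$ be the point mass at $y$. Define the probability laws

$$
B_y^\pm=U_{i,z}\pm(\mathbf 1_y-U_{i,z})/q .
$$

A *move* is $\theta=(i,z,h)$, where $1\le i\le m$ and $h$ is a univariate polynomial of degree at most three. Its source is the claim $(i-1,z,O_i(z,h(0),h(1)))$. Its random target is $(i,z^{i,t},h(t))$, with $t$ uniform. The law $P_\theta$ draws from $B^-_{\rm source}$ or $B^+_{\rm target}$ with equal probability.

Define a reference law $P_\star$ by drawing $z$ uniformly and then drawing from

$$
\frac1{2m}B^-_{(0,z,1)}+\frac1m\sum_{i=1}^{m-1}U_{i,z}+\frac1{2m}B^+_{(m,z,f_m(z))}.
$$

**True formulas.** Call a move honest if $h(t)=f_i(z^{i,t})$. Honest moves form a fraction $q^{-4}$ of all moves. Under their uniform mixture, sources and targets are true claims with uniform $z$. The perturbations cancel on the interior levels, so the mixture equals $P_\star$.

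**False formulas.** Put $S(y)=\mathbf 1\{y\text{ is true}\}-1/q$. Its mean under $B_y^\pm$ is $\pm S(y)/q$. A move with a false source is not honest, so its target is true with probability at most $3/q$. Every move therefore satisfies

$$
\mathbb E_\theta S=\frac{\Pr(\text{target true})-\mathbf 1\{\text{source true}\}}{2q}\le\frac3{2q^2}.
$$

Under $P_\star$, the mean is $1/(2mq)$. With $\tau=1/(4mq)$,

$$
\mathbb E_\theta S\le\mathbb E_\star S-\tau\qquad\text{for every move }\theta. \tag{12}
$$

### E.2 Fixed positive tails

Choose a dyadic $\delta'\in[\delta,1)$, and put $\kappa=(1-\delta')q^{-4}$. Add an observation $\bot$. Family 1 has the single law $P'_\star=\kappa P_\star+(1-\kappa)\mathbf 1_\bot$.

Every other family has a state of mass $\delta'$ that emits $\bot$. Its remaining mass is uniform over the moves. Take $\nu_k=\mu_k$ and $\pi_1=1$.

If the formula is true, give weight one to the honest moves and weight $(1-\kappa)/\delta'$ to the state that emits $\bot$. This weight is admissible in (1) and produces $P'_\star$. Every family must then be retained with probability at least $1-\alpha$ under $P'_\star$. The constant rule $g_k=1-\alpha$ attains this bound, so $V^\star=K(1-\alpha)$.

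If the formula is false, change that constant rule on claims by setting

$$
g_2(y)=1-\alpha+a\{\mathbb E_\star S-\tau-S(y)\}.
$$

For a small constant $a=a(K,\alpha)>0$, these are feasible inclusion probabilities. By (12), the rule is pointwise valid. Its size is $K(1-\alpha)-a\kappa\tau$, which gives an inverse-polynomial gap.

### E.3 The pointwise endpoint

Let family 1 have law $P_\star^{\otimes N}$, again with $\pi_1=1$. Let every other family consist of all products $P_{\theta_1}\otimes\cdots\otimes P_{\theta_N}$, with the uniform nuisance law.

For a true formula, $P_\star^{\otimes N}$ is a mixture of these products. Hence $V^\star(\alpha,0)=K(1-\alpha)$.

For a false formula, report $\{1\}$ if the sample mean of $S$ exceeds $\mathbb E_\star S-\tau/2$, and report $\{2,\ldots,K\}$ otherwise. By (12) and Hoeffding's inequality, every exclusion probability is at most $\exp(-N\tau^2/2)$. A polynomial $N$ makes this at most $\min\{\alpha,\varepsilon/K\}$. Then $V^\star(\alpha,0)\le1+\varepsilon$.

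Each claim has positive likelihood under at most $2q^5$ moves, and these can be listed in polynomial time. In the product model, the likelihood factorizes within each family. This gives the inference properties stated in the theorem. All sampling probabilities are dyadic, so the models are explicit.

### E.4 Membership

If the priors use at most $n$ random bits, every nuisance state has mass at least $2^{-n}$. Pointwise validity then coincides with tail validity at $\delta=2^{-n}$.

In both problems, the list in Section C.2 therefore has polynomial size and $T$ is polynomial. Compute the expectations in (2)–(4) by exhaustive summation. Solve each instance of (4) to exponentially small error by polynomially many contraction steps.

The recursion has polynomial depth, and each elementary operation is $C$-Lipschitz in $(\log u,p,s)$. Polynomially many bits of precision suffice, so depth-first evaluation uses polynomial space. The risks are obtained by further summation and a grid search in (1). The linear program in Lemma C.1 then gives the required approximation. ∎
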